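# Optimal Exact Softmax Sampling for Negative Mining through Tabulated Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a dual encoder calls for negatives drawn from a softmax over a very large set of targets. Monath et al. (2023) draw them exactly with a cover tree. For expansion constant $\alpha=2^k$ and inverse temperature $\beta$, their running-time bound can be of order $(\beta/\log\beta)^k$ even at the best tree level. Under the same assumptions, we draw exact samples in expected time $O\big((\beta^2/\log\beta)^{k/(k+2)}\big)$. The exponent of $\beta$ stays below two, and the hidden constant is absolute. For every integer $\alpha$ we prove a matching lower bound, including the logarithm, for all samplers that access the query through inner products. The index has linear size plus a term that is superpolynomial in $\beta$ but independent of the number of targets. We also give a tradeoff for indexes of linear size. Finally, we show that polynomial preprocessing cannot lower the exponent $k$ unless the Orthogonal Vectors Hypothesis fails.

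## 1 INTRODUCTION

A dual encoder scores a query against a target by the inner product of their embeddings. The gradient of its cross-entropy loss contains an expectation over the softmax distribution on all $n$ targets. One exact sample gives an unbiased estimate of this expectation. The difficulty is to draw that sample without scoring every target.

Monath et al. (2023), building on Zaheer et al. (2017), use rejection sampling in a hierarchical clustering. Their main running-time result, the analysis of their Algorithm 1, gives an exact sample in time

$$O\big(|\mathscr C_\ell|+\alpha^3e^{\beta b^{\ell+2}}\big).\tag{1}$$

Here $\mathscr C_\ell$ is a level of an SG tree with base $b$, and its clusters have radius $O_b(b^\ell)$. For cover trees, $\alpha^3$ becomes $\alpha^4$. Two obstacles stand in the way of a better bound.

**Exponential rejection cost.** The second term of (1) keeps the cluster radius near $(\log\beta)/\beta$. With $k=\log_2\alpha$, this can force order $(\beta/\log\beta)^k$ clusters.

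**Exactness without certificates.** A random sketch of the query estimates many scores at once. However, it can miss the dominant target without any sign of having done so. It therefore does not give a valid rejection envelope.

We overcome both obstacles and determine the optimal running time. Throughout, let

$$\Phi=\left(\frac{\beta^2}{\log\beta}\right)^{k/(k+2)}.$$

**Subquadratic cost within clusters.** For any clustering $\mathscr C$ of radius $r$, we sample exactly in expected time $O(|\mathscr C|+B^2/\log(2+B))$, where $B=\max\{1,\beta r\}$ (Theorem 5). This replaces the exponential term of (1) and removes its factor $\alpha^3$.

**Optimal running time.** Choosing the radius gives time $O(\Phi)$ (Theorem 6). For $k=10$, the exponent of $\beta$ falls from $10$ to $5/3$. For integer $\alpha$, every exact sampler needs $\Omega(\Phi)$ inner products in the worst case, whatever its index (Theorem 8). Both constants are absolute.

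**The role of the index.** With an index of linear size, the time is $O_\alpha\big(\Phi+(\beta/(\log\beta+\sqrt{\log n}))^k\big)$ (Theorem 6). When $n$ is polynomial in $\beta$, the exponent $k$ is conditionally optimal for polynomial preprocessing (Proposition 9).

## 2 BACKGROUND

We identify each target with its embedding, so that $\mathcal Y\subset\mathbb R^d$ and $|\mathcal Y|=n$. Let $q$ be the embedding of the query. The softmax distribution is

$$P(y\mid q)=\frac{w_y}{Z},\qquad w_y=e^{\beta\langle q,y\rangle},\qquad Z=\sum_{y\in\mathcal Y}w_y .$$

The following are the assumptions behind (1). Balls are closed subsets of $\mathcal Y$.

**Assumption 1 (Unit Norm).** The query and all targets are unit vectors.

**Assumption 2 (Expansion).** For some $\alpha\ge2$, we have $|\mathrm{Ball}(y,2r)|\le\alpha|\mathrm{Ball}(y,r)|$ for all $y\in\mathcal Y$ and $r\ge0$.

A *clustering of radius $r$* is a partition $\mathscr C$ of $\mathcal Y$ with a centre for each cluster, such that each target $y$ is within distance $r$ of its centre $c(y)$.

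As in (1), an inner product with $q$ costs one unit of time. So does a memory access, a uniform random number, or an operation on real scalars, including $\exp$, $\log$ and rounding. All work done after the query arrives is counted. Our indexes are deterministic and are built in time polynomial in their size. Samples for different queries therefore use independent randomness, and queries may be chosen adaptively.

Logarithms are natural unless a base is shown. Constants are absolute unless a subscript is shown. For a random variable $X$, we write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

## 3 EXACT SAMPLES FROM A SKETCH OF THE QUERY

This section does not use Assumption 2. It allows $\|q\|\le1$, arbitrary target vectors, and weights $w_y=\omega_ye^{\beta\langle q,y\rangle}$ with known $\omega_y>0$. All proofs appear in the Supplement.

Fix a clustering of radius $r$ and an integer $m\ge1$. Put

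$$B=\max\{1,\beta r\},\qquad \nu=1+B^2/m.$$

We factor each weight as $w_y=\kappa_ye^{s_y}$, where

$$\kappa_y=\omega_ye^{\beta\langle q,c(y)\rangle},\qquad s_y=\beta\langle q,y-c(y)\rangle .$$

Scoring the centres determines every $\kappa_y$. We use a sketch to estimate the $s_y$.

### 3.1 Sketching the Scores

**Proposition 1 (Bounded Coefficients).** *There is an explicit multiset $G\subset\{\pm1\}^d$ of size at most $(2d)^4$ with the following properties, where $g$ is uniform on $G$. First, $\mathbb E[gg^\top]=I$. Second, for each target $y$ one can compute $a_y:G\to[-3B,3B]$ with $\mathbb E[a_y(g)g]=\beta(y-c(y))$.*

A *reading* is a pair $\zeta=(g,X)$ obtained as follows:

1. Draw $g$ uniformly from $G$.
2. Round $\langle g,q\rangle$ to a neighbouring integer $X'$, randomly and without bias.
3. Set $X=X'$ if $|X'|\le m/(6B)$, and $X=0$ otherwise.

A reading takes constant time. Different readings are independent, and we denote their law by $\mu$. For a list $S$ of readings, define

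$$\epsilon_y(\zeta)=\frac{Xa_y(g)}m,\qquad \delta(\zeta)=\frac{3B|X|}m,\qquad W_y(S)=\prod_{\zeta\in S}(1+\epsilon_y(\zeta)).\tag{2}$$

Let $\tilde s_y=m\,\mathbb E\epsilon_y$. This quantity is not known to the algorithm.

**Proposition 2 (Sketch Accuracy).** *We have*

$$|\epsilon_y|\le\delta\le\tfrac12,\qquad m\,\mathbb E\delta^2\le18\nu,\qquad|\tilde s_y-s_y|\le36\nu .$$

*Let $\epsilon$ be any function of a reading with $|\epsilon|\le\delta$. Let $S$ be a list of readings whose length is either exactly $\bar m=m$, or Poisson with mean $\bar m=2m$. Then, for $|p|\le6$,*

$$\mathbb E\prod_{\zeta\in S}(1+\epsilon(\zeta))^p\le\exp\big(p\bar m\,\mathbb E\epsilon+O(\nu)\big).\tag{3}$$

### 3.2 The Index

Let $L=\lceil e^{16}\rceil m$. The index stores the targets, the centres, $G$, and all values $a_y(g)$.

It also stores a *table* for each pair $(S,S')$ of lists of at most $L$ possible readings. For each cluster, the table holds the numbers $\omega_yW_y(S)/W_y(S')$, their sum, and an alias structure for sampling from them. Alias structures take linear time to build and constant time per draw (Vose, 1991).

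There are at most $(2d)^4(m+1)$ possible readings, so the index has size $n(2dm)^{O(m)}$. A trie locates any table in time $O(m)$. Once the centres are scored, we can build an alias structure over the clusters in time $O(|\mathscr C|)$. This gives the total of the weights

$$\kappa_yW_y(S)/W_y(S')\tag{4}$$

and constant-time independent draws in proportion to them.

### 3.3 Racing Against Sketched Weights

We next sample exactly from weights that are known only through readings.

Let $I$ be a finite set. Each $i\in I$ has a number $\lambda_i>0$ and a function $\epsilon_i$ with $|\epsilon_i|\le\delta$, which can be evaluated in constant time. Define $W_i$ as in (2), and let

$$t_i=\lambda_i\exp(2m\,\mathbb E\epsilon_i),\qquad T=\sum_{i\in I}t_i .$$

These items compete with a further item $\star$ of weight $A>0$, for which we set $\epsilon_\star=0$.

Algorithm 1 applies coupling from the past (Propp and Wilson, 1996) to a Gibbs chain on $I\cup\{\star\}$. When $A$ is much larger than $T$, a single step usually sends every state to $\star$.

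> **Algorithm 1: RACE**
>
> 1. Build independent maps $F_1,F_2,\dots$ on $I\cup\{\star\}$ by steps (a)–(d). Stop at the first map $F_J$ that has no proposals.
>    - **(a)** Draw a Poisson$(4m)$ number of readings. Give each an independent mark $u$, uniform on $[0,2]$. For a state $z$, let $S_z$ list the readings with $u\le1+\epsilon_z(\zeta)$. Let $S^\circ$ be the first $L$ entries of $S_\star$, or all of them if there are fewer.
>    - **(b)** Set $\Lambda=(|S_\star|-L)_++\sum_{|u-1|\le\delta(\zeta)}2\delta(\zeta)$ and $\bar T=e^\Lambda\sum_i\lambda_iW_i(S^\circ)$.
>    - **(c)** Draw $\tau$ from the exponential law of rate $A$. Draw a Poisson$(\tau\bar T)$ number of independent *proposals* $i$, in proportion to $\lambda_iW_i(S^\circ)$. Give each an independent $U$, uniform on $[0,1]$.
>    - **(d)** The map sends $z$ to the first proposal with $U\le e^{-\Lambda}W_i(S_z)/W_i(S^\circ)$, or to $\star$ if there is none.
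> 2. Return $F_1\circ\cdots\circ F_{J-1}(\star)$. Each map is evaluated at one state only.

**Proposition 3 (Race).** *Suppose expected time $c$ suffices for each of the following tasks:*

1. *Draw an exponential variable of rate $A$.*
2. *Given a list $S$ of at most $L$ readings, compute $\sum_i\lambda_iW_i(S)$ and prepare constant-time draws in proportion to its terms.*

*Then Algorithm 1 returns $\star$ with probability $A/(A+T)$ and returns $i$ with probability $t_i/(A+T)$. Its expected time is*

$$O\big((c+m)(1+e^{O(\nu)}T/A)^2\big).$$

The race involves $\tilde s_y$ in place of $s_y$. The following coin will remove that bias.

**Proposition 4 (Correction Coin).** *Given $y$ and $\gamma\ge0$ such that $\rho=\gamma e^{-2\tilde s_y}\le1/4$, one can flip a coin with success probability exactly $\rho$ in expected time $me^{O(\nu)}$.*

### 3.4 Complete Sampling Algorithm

A pilot sketch supplies numbers $h_y$ that usually exceed $w_y$ by a wide margin. We split

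$$w_y=\min\{w_y,h_y\}+(w_y-h_y)_+ .$$

Ordinary rejection sampling handles the first part, whose total plays the role of $\star$.

The second part is always at most $w_y^2/(4h_y)$. Up to known factors, this bound is a softmax weight at inverse temperature $2\beta$, so the race can handle it. Its total is usually tiny, which makes the race fast. No step requires the pilot to be accurate.

Let $K=e^{C_0\nu}$, for a sufficiently large absolute constant $C_0$.

> **Algorithm 2: SAMPLE**
>
> 1. Score the cluster centres.
> 2. Draw a list $S_0$ of $m$ readings. This implicitly defines
>    $$h_y=K\kappa_yW_y(S_0),\qquad \lambda_y=e^{72\nu}\kappa_y^2/h_y,\qquad A=\sum_y\min\{w_y,h_y\}.$$
> 3. Run RACE with $I=\mathcal Y$, so that $t_y=\lambda_ye^{2\tilde s_y}$.
> 4. If the result is $\star$, return a target drawn in proportion to $\min\{w_y,h_y\}$.
> 5. If the result is $y$, return it with probability $(w_y-h_y)_+/t_y$, using Proposition 4. Otherwise go to step 2.

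**Theorem 5.** *There is an absolute constant $C\ge1$ such that, for every clustering of radius $r$ and every integer $m\ge1$, Algorithm 2 returns an exact sample in expected time*

$$O\big(|\mathscr C|+m+e^{C\beta^2r^2/m}\big).$$

*The index has size $n(2dm)^{O(m)}$. In particular, $m=\lceil CB^2/\log(2+B)\rceil$ gives time*

$$O\big(|\mathscr C|+B^2/\log(2+B)\big).$$

**Remark 1.** A single cluster centred at the origin gives time $O(\beta^2/\log\beta)$ for any unit-norm targets and $\beta\ge3$, with no assumption on their expansion.

## 4 OPTIMAL RUNNING TIME UNDER BOUNDED EXPANSION

### 4.1 Upper Bounds

Under Assumption 2, a clustering with $m$ clusters can have radius $O(m^{-1/k})$. Theorem 5 then runs in time $O(m)$ once $\beta^2m^{-1-2/k}$ is a small multiple of $\log m$. This balance gives $\Phi$. Bounded expansion also lets us make the tables independent of $n$.

**Theorem 6 (Main Result).** *Let $\beta\ge3$. Under Assumptions 1 and 2, exact samples from $P(\cdot\mid q)$ can be drawn for every query $q$ with either of the following guarantees.*

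*(a) The expected time is $O(\Phi)$, and the index has size $O(nd)+d\,\beta^{O(k\Phi)}$.*

*(b) The index has size $O(nd)$, and the expected time is*

$$O_\alpha\left(\Phi+\Big(\frac{\beta}{\log\beta+\sqrt{\log n}}\Big)^k\right).$$

**Remark 2.** Fix $\alpha$. The bound in (b) is always $O_\alpha((\beta/\log\beta)^k)$. It is smaller by an unbounded factor when $\beta$ and $\log n/\log^2\beta$ both tend to infinity. It equals $O_\alpha(\Phi)$ once $\log n\ge\Phi\log\beta$.

### 4.2 Lower Bounds

Both lower bounds hide arbitrary vectors at a small scale inside a set of bounded expansion.

**Proposition 7 (Hard Target Sets).** *Let $\alpha\ge2$ and $N\ge2$ be integers. Let $v_1,\dots,v_N\in\mathbb R^D$ be unit vectors, and let $n\ge N$ be a power of $\alpha$. There is a set of $n$ unit vectors in $\mathbb R^{D+\alpha\log_\alpha n}$ satisfying Assumption 2, with these properties:*

1. *It splits into $N$ nonempty classes whose sizes differ by at most a factor of two.*
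2. *For a common $\varrho\ge N^{-1/k}/6$, the first $D$ coordinates of every vector in class $i$ equal $\varrho v_i$.*
3. *Every clustering of radius $r$ has at least $\min\{n,(6r)^{-k}\}$ clusters.*

**Remark 3 (Comparison with (1)).** On these sets, with $n\ge\beta^k$, the expression in (1) is $\Omega_{\alpha,b}((\beta/\log\beta)^k)$ at every level. If $b^\ell\ge k(\log\beta)/\beta$, its exponential term is at least $\beta^k$. Otherwise property 3 bounds the number of clusters from below.

For the next theorem, the sampler may use any index and unlimited computation. It learns about $q$ by asking for $\langle q,v\rangle$, with arbitrary adaptively chosen $v\in\mathbb R^d$. It must be exact for every unit query.

**Theorem 8 (Optimality).** *Let $\alpha\ge2$ be an integer, let $\beta\ge3$, and let $n\ge\beta^2$ be a power of $\alpha$. There is a set of $n$ targets satisfying Assumptions 1 and 2 on which every exact sampler uses $\Omega(\Phi)$ inner products in expectation for some unit query.*

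The randomized Orthogonal Vectors Hypothesis (OVH) concerns two lists of $M$ vectors in $\{0,1\}^{\lceil c\log M\rceil}$. It states that for each $\eta>0$ there is a $c$ for which no bounded-error algorithm detects an orthogonal pair in time $O(M^{2-\eta})$.

**Proposition 9 (Cost of Preprocessing).** *Fix an integer $\alpha\ge2$ and $\eta\in(0,k)$. Under OVH, no word-RAM data structure for all inputs satisfying Assumptions 1 and 2 achieves all of the following:*

- *preprocessing time $(nd\beta)^{O(1)}$;*
- *expected query time $\beta^{k-\eta}(d\log n)^{O(1)}$;*
- *output within total variation distance $1/4$ of $P(\cdot\mid q)$.*

*Here coordinates are supplied to $O(\log(nd\beta))$ bits.*

## 5 RELATED WORK

**Sampling with trees and search.** The closest results are (1) and the Canopy sampler of Zaheer et al. (2017). Mussmann et al. (2017) sample exactly given the top $O(\sqrt n)$ scores. Zharkov et al. (2026) reduce the number of retrieved items for attention estimation, given an inner product search oracle whose running time is not counted.

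Zhang (2026) studies exact sampling by reading individual weights from known intervals. That work stresses the difference between exactness and certification, and it also uses a pilot sample. Huang and Chen (2026) compute attention at any temperature in fixed ambient dimension. We know of no earlier exact sampler that lowers the exponent $k$ under Assumptions 1 and 2.

**Sketches and tables.** Tabulating the answers to all short sketches is familiar from approximate nearest neighbour search (Kushilevitz et al., 2000). Indyk and Naor (2007) treat doubling sets. These methods have a positive failure probability.

The exponent $2k/(k+2)$ also occurs in the metric entropy of convex hulls (Ball and Pajor, 1990; Carl et al., 1999), which suggested the balance in §4.1. Our sign vectors are those of Alon et al. (1999). Proposition 1 uses the truncation method of Lyubarskii and Vershynin (2010).

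**Exact simulation.** The Gibbs chain behind Algorithm 1 uses Poisson auxiliary variables, as in Zhang and De Sa (2019). Combining regeneration at an atom with Bernoulli factories follows Lee et al. (2014). Dughmi et al. (2017) sample exponential weights from noisy scores, at a cost that grows with the number of outcomes. We use the linear factory of Huber (2016) as a black box.

**Hardness.** Conditioning a rotation-invariant input on adaptive measurements is standard in information-based complexity (Heinrich, 1992). Proposition 9 is a routine Orthogonal Vectors reduction (Williams, 2005) once Proposition 7 is available. Alman and Song (2023) prove related hardness results for attention.

## 6 CONCLUSION

For integer expansion constant $2^k$, the worst-case expected time for exact softmax sampling through inner products is $\Theta((\beta^2/\log\beta)^{k/(k+2)})$, with absolute constants. The sampler attaining this bound uses a pilot sketch and corrects its errors exactly. The smallest index that supports this running time remains open.

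# Supplemental Material

## A EXACT SAMPLES FROM A SKETCH OF THE QUERY

### A.1 Proofs for §3.1: Sketching the Scores

**Proof of Proposition 1.** Take a field of characteristic two with between $d$ and $2d$ elements. Evaluate a uniform polynomial of degree at most three at $d$ distinct points, and turn one bit of each value into a sign. This gives at most $(2d)^4$ sign vectors with four-wise independent coordinates. Hence

$$\mathbb E[gg^\top]=I,\qquad \mathbb E\langle g,v\rangle^4\le3\|v\|^4 .$$

The first identity and Cauchy–Schwarz give $\|\mathbb E[f(g)g]\|\le\|f\|_2$ for every function $f$.

Given $v\ne0$, let $a(g)$ be $\langle g,v\rangle$ clipped to $[-\|v\|,\|v\|]$. The clipping error is at most $\langle g,v\rangle^2/(4\|v\|)$. Therefore

$$\|v-\mathbb E[a(g)g]\|=\big\|\mathbb E[(\langle g,v\rangle-a(g))g]\big\|\le\tfrac{\sqrt3}4\|v\|\le\tfrac12\|v\| .$$

Repeat on the remainder until the remainder $v'$ has norm at most $\|v\|/\sqrt d$. The coefficient functions used so far sum to at most $2\|v\|$ in absolute value.

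Represent $v'$ exactly by the function $\langle g,v'\rangle$, which is bounded by $\|v\|$. The total is bounded by $3\|v\|$. Apply this to $v=\beta(y-c(y))$, whose norm is at most $B$. ∎

**Proof of Proposition 2.** The bounds $|\epsilon_y|\le\delta\le1/2$ follow from the definitions. Rounding adds variance at most $1/4$, so $\mathbb E(X')^2\le2$. Hence $m\,\mathbb E\delta^2\le18B^2/m$.

Proposition 1 gives $\mathbb E[X'a_y(g)]=s_y$. Thus

$$|\tilde s_y-s_y|\le3B\,\mathbb E\big[|X'|\,\mathbf 1\{|X'|>m/(6B)\}\big]\le3B\cdot\frac{6B}m\cdot2\le36\nu .$$

For $|p|\le6$ and $|\epsilon|\le1/2$, Taylor's theorem gives $(1+\epsilon)^p\le1+p\epsilon+O(\epsilon^2)$.

The left side of (3) equals $(\mathbb E(1+\epsilon)^p)^m$ for a list of fixed length. It equals $\exp(2m\,\mathbb E[(1+\epsilon)^p-1])$ for a Poisson list. Both are at most $\exp(p\bar m\,\mathbb E\epsilon+O(m\,\mathbb E\delta^2))$. ∎

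### A.2 Proofs for §3.3: Racing Against Sketched Weights

**Proof of Proposition 3.** Set $\lambda_\star=t_\star=A$ and $W_\star=1$. Let $\pi(z)=t_z/(A+T)$.

*A stationary chain.* Draw $z\sim\pi$. Given $z$, draw a Poisson process $S$ with intensity $2m(1+\epsilon_z)\mu$. Its density relative to the process with intensity $2m\mu$ is

$$W_z(S)\exp(-2m\,\mathbb E\epsilon_z).$$

The conditional law of $z$ given $S$ is therefore proportional to $\lambda_zW_z(S)$. It follows that $\pi$ is preserved by the following step: draw $S$ given $z$, then draw a new state $z'$ in proportion to $\lambda_{z'}W_{z'}(S)$.

*Each map performs this step.* Fix $z$. By thinning, $S_z$ has intensity $2m(1+\epsilon_z)\mu$.

A reading that belongs to exactly one of $S_z$ and $S^\circ$ either has $|u-1|\le\delta$, or is among the $(|S_\star|-L)_+$ discarded entries of $S_\star$. Since $|\log(1+\epsilon_i)|\le2\delta\le1$,

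$$|\log W_i(S_z)-\log W_i(S^\circ)|\le\Lambda\quad\text{for all }i,z.\tag{5}$$

Thus the threshold in step (d) is at most one.

Let $T_z=\sum_i\lambda_iW_i(S_z)$. Given the marked readings and $\tau$, the proposals that pass step (d) form a Poisson$(\tau T_z)$ number of independent draws in proportion to $\lambda_iW_i(S_z)$. Averaging over $\tau$, the map returns $\star$ with probability $A/(A+T_z)$. It returns $i$ with probability $\lambda_iW_i(S_z)/(A+T_z)$. This is the required step.

*Exactness.* A map with no proposals is constantly $\star$. This has positive probability, so $J$ is almost surely finite.

Extend the maps to an infinite independent sequence, and take an independent $z_0\sim\pi$. For every $j$, the state $F_1\circ\cdots\circ F_j(z_0)$ has law $\pi$. It equals the algorithm's output whenever $J\le j$. Letting $j\to\infty$ shows that the output has law $\pi$.

*Size of the envelope.* Write $\Lambda=\Lambda_0+\Lambda_1$, with $\Lambda_0=(|S_\star|-L)_+$. Since $|S_\star|$ is Poisson with mean $2m$,

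$$\mathbb Ee^{16\Lambda_0}\le1+\exp(-16L+2me^{16})\le2 .$$

A mark satisfies $|u-1|\le\delta$ with probability $\delta$. The exponential formula for Poisson processes gives

$$\mathbb Ee^{16\Lambda_1}=\exp\big(4m\,\mathbb E[\delta(e^{32\delta}-1)]\big)\le e^{O(\nu)},$$

using $\delta\le1/2$ and $m\,\mathbb E\delta^2\le18\nu$. By Cauchy–Schwarz, $\|e^{2\Lambda}\|_4\le e^{O(\nu)}$.

By (5), $\bar T\le e^{2\Lambda}\sum_i\lambda_iW_i(S_\star)$. The inequalities of Hölder and Minkowski, together with (3), now give

$$\|\bar T\|_2\le\|e^{2\Lambda}\|_4\sum_i\lambda_i\|W_i(S_\star)\|_4\le e^{O(\nu)}T.\tag{6}$$

*Running time.* A map has no proposals with probability

$$\mathbb E\frac A{A+\bar T}\ge\frac A{A+\mathbb E\bar T},$$

by Jensen's inequality. Hence $\mathbb EJ\le1+e^{O(\nu)}T/A$.

Suppose a map has $M$ readings and $M'$ proposals. Apart from tasks 1 and 2, building it and evaluating it at any one state costs $O((M+1)(M'+1))$. This includes generating the Poisson variables by counting exponential arrivals.

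Given the marked readings, $M'$ has mean $\bar T/A$. By (6), Cauchy–Schwarz, and $\|M+1\|_2=O(m)$, the expected cost per map is

$$O\big(c+m+me^{O(\nu)}T/A\big).$$

The cost bound for the $j$th map is independent of the event $\{J\ge j\}$. Wald's identity multiplies its mean by $\mathbb EJ$, which proves the claim. ∎

**Proof of Proposition 4.** Assume $\gamma>0$. Run the race with one item, taking $\lambda_1=\gamma$, $\epsilon_1=-\epsilon_y$ and $A=1$. Then $T=\rho$ and $c=O(m)$. This gives a coin of bias

$$p=\frac\rho{1+\rho}\le\frac15$$

in expected time $me^{O(\nu)}$.

Huber (2016, Theorem 1) turns a coin of bias $p\le(1-\eta)/a$ into one of bias $ap$, for known $a>1$ and $\eta\in(0,1)$. It uses at most $9.5a/\eta$ flips in expectation, with constant further work per flip. Taking $a=2$ and $\eta=1/2$ gives coins of bias $2p$.

Draw $j\ge1$ with probability $2^{-j}$, and succeed if $j$ independent such coins all succeed. The success probability is

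$$\sum_{j\ge1}2^{-j}(2p)^j=\frac p{1-p}=\rho .$$

The expected number of races is constant, and Wald's identity gives the time bound. ∎

### A.3 Proofs for §3.4: Complete Sampling Algorithm

**Proof of Theorem 5.** Call one pass through steps 2–5 a *round*. Define

$$R_y=W_y(S_0)e^{-s_y},\qquad H=\sum_yh_y,$$

so that $h_y=KR_yw_y$. Since $|\tilde s_y-s_y|\le36\nu$,

$$\frac{w_y^2}{h_y}\le t_y\le e^{144\nu}\frac{w_y^2}{h_y}.\tag{7}$$

*Implementing a round.* Fix $S_0$. By (4), the table $(S_0,\emptyset)$ gives $H$ and draws in proportion to $h_y$. The table $(S,S_0)$ performs task 2 of Proposition 3, because $\lambda_yW_y(S)$ is a known constant times (4) with $S'=S_0$.

For task 1, run a Poisson process of rate $H$. Label each arrival with a target drawn in proportion to $h_y$, and keep it with probability $\min\{1,w_y/h_y\}$. Each arrival costs constant time: $w_y$ needs one inner product, and $h_y$ comes from the table.

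The first kept arrival has an exponential time of rate $A$. Its label has the law required in step 4. The expected number of arrivals examined is $H/A$. Thus Proposition 3 applies with

$$c=O(|\mathscr C|+m+H/A),$$

and a fresh run of this process implements step 4.

The inequality $(w-h)_+\le w^2/(4h)$ and (7) show that the probability in step 5 is at most $1/4$. It equals $\gamma e^{-2\tilde s_y}$ for the computable number $\gamma=(w_y-h_y)_+/\lambda_y$. So Proposition 4 applies.

*Exactness.* Given $S_0$, a round returns $y$ with probability

$$\frac{\min\{w_y,h_y\}}{A+T}+\frac{t_y}{A+T}\cdot\frac{(w_y-h_y)_+}{t_y}=\frac{w_y}{A+T}.\tag{8}$$

This is proportional to $w_y$ for every $S_0$. The first successful round therefore gives an exact sample.

*Moments of the pilot.* Proposition 2 gives $\|R_y\|_6\le e^{O(\nu)}$ and $\|R_y^{-1}\|_6\le e^{O(\nu)}$ for every $y$. Write $P_y=w_y/Z$. Jensen's inequality, $K\ge1$, and (7) give

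$$\frac ZA=\Big(\sum_yP_y\min\{1,KR_y\}\Big)^{-1}\le1+\sum_y\frac{P_y}{R_y},$$

$$\frac HZ=K\sum_yP_yR_y,\qquad \frac TZ\le\frac{e^{144\nu}}K\sum_y\frac{P_y}{R_y}.$$

The inequalities of Minkowski and Hölder now yield

$$\|H/A\|_3\le Ke^{O(\nu)},\qquad\|T/A\|_3\le e^{O(\nu)}/K.\tag{9}$$

The constants in (9) do not depend on $K$. No union bound over targets is needed, which is why the running time does not involve $n$.

*Running time.* Given $S_0$, step 5 is reached with probability at most $T/A$. By Propositions 3 and 4, the conditional expected cost of a round is

$$O\big((|\mathscr C|+m+H/A)(1+\xi)^2\big),\qquad \xi=e^{C'\nu}T/A,$$

for an absolute constant $C'>0$.

By (9), we can choose $C_0$ so that $\|\xi\|_3\le1$. Hölder's inequality then bounds the expected cost of a round by $O(|\mathscr C|+m+e^{O(\nu)})$.

Since $A\le Z$, (8) shows that a round succeeds with probability

$$\mathbb E\frac Z{A+T}\ge\mathbb E\frac1{1+T/A}\ge\frac1{1+\mathbb E[T/A]}\ge\frac12 .$$

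Wald's identity and $\nu\le2+\beta^2r^2/m$ give the first time bound. The size of the index was computed in §3.2.

For the stated choice of $m$, the exponential term is at most $2+B=O(B^2/\log(2+B))$. ∎

## B OPTIMAL RUNNING TIME UNDER BOUNDED EXPANSION

### B.1 Proofs for §4.1: Upper Bounds

**Proof of Theorem 6.**

*Counting clusters.* Choose greedily a maximal set of targets with pairwise distances greater than $r$. These are the centres of a clustering of radius $r$, and their balls of radius $r/2$ are disjoint.

For $r\le4$, doubling such a ball $\lceil\log_2(4/r)\rceil$ times covers $\mathcal Y$. Each ball therefore contains at least $n(r/8)^k$ targets. For $r>4$ there is one centre. Hence

$$|\mathscr C|\le\max\{1,(8/r)^k\}.\tag{10}$$

*Shrinking the tables.* First take a fine clustering of radius $1/\beta$. It has $N\le(8\beta)^k\le\beta^{3k}$ centres. Give each fine centre $p$ a weight $\omega_p$ equal to the size of its cluster.

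Apply Theorem 5 to these weighted centres, using the restriction of a radius-$r$ clustering that satisfies (10). The vectors $p-c(p)$ lie in a subspace of dimension at most $N$. Construct $G$ in an orthonormal basis of that subspace. This is allowed because the projection of $q$ onto it has norm at most one.

For $m=O(\beta^2)$, the whole index then has size at most

$$O(nd)+d\,\beta^{C_1km},\tag{11}$$

where $C_1$ is absolute.

After sampling $p$, draw a uniform member $y$ of its fine cluster. Accept it with probability

$$e^{\beta\langle q,y-p\rangle-1}\in[e^{-2},1],$$

and restart otherwise. The accepted target has law $P(\cdot\mid q)$, and the expected time grows by a constant factor.

*Part (a).* We use

$$\beta^{1/3}\le\Phi\le\beta^2,\qquad\Phi^{1+2/k}=\beta^2/\log\beta .$$

Take $r=8\Phi^{-1/k}$ and $m=\lceil192C\Phi\rceil$. Then $|\mathscr C|\le\Phi$ and $\beta^2r^2=64\Phi\log\beta$. The exponential term in Theorem 5 is at most $\beta^{1/3}\le\Phi$. Together with (11), this proves (a).

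*Part (b).* Plain rejection sampling from the proposal proportional to $e^{\beta\langle q,c(y)\rangle}$ takes time $O(|\mathscr C|+e^{2\beta r})$ and space $O(nd)$. With $r=(\log\beta)/(6\beta)$, its time is

$$O_\alpha\big(\Phi+(\beta/\log\beta)^k\big).$$

Let $m_0=\lfloor\log n/(C_1k\log\beta)\rfloor$. If $m_0=0$, then $\sqrt{\log n}=O_\alpha(\log\beta)$, and this already proves (b).

Otherwise take

$$m=\min\{m_0,\lceil\Phi\rceil\},\qquad r=\frac1\beta\sqrt{\frac{m\log\beta}{3C}} .$$

The size (11) is $O(nd)$, and the exponential term is $\beta^{1/3}$. By (10),

$$|\mathscr C|=O_\alpha\Big(1+\Big(\frac{\beta^2}{m\log\beta}\Big)^{k/2}\Big).$$

This is $O_\alpha(\Phi)$ when $m=\lceil\Phi\rceil$. It is $O_\alpha(1+(\beta/\sqrt{\log n})^k)$ when $m=m_0$. Using the better of the two samplers proves (b). ∎

### B.2 Proofs for §4.2: Lower Bounds

**Proof of Proposition 7.** Let $\ell=\lceil\log_\alpha N\rceil$. Index the targets by strings $\sigma$ over $\mathbb Z_\alpha$, with positions $j=\ell-\log_\alpha n+1,\dots,\ell$.

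Distribute the $\alpha^\ell$ patterns on positions $1,\dots,\ell$ among $N$ classes as evenly as possible. Write $i(\sigma)$ for the class of $\sigma$. This gives property 1.

Put $c_j=2^j$ for $j\le0$ and $c_j=2^{j+1}-1$ for $j\ge1$. With new orthonormal vectors $e_{j,a}$, define

$$y_\sigma=\varrho\Big(v_{i(\sigma)},\ \sum_jc_je_{j,\sigma_j}\Big),\qquad \varrho^{-2}=1+\sum_jc_j^2\le9\cdot4^\ell .$$

These are distinct unit vectors. Moreover $\varrho\ge2^{-\ell}/3\ge N^{-1/k}/6$, which gives property 2.

To check the expansion, fix $\sigma$. For any string $\Delta$,

$$\varrho^{-2}\|y_{\sigma+\Delta}-y_\sigma\|^2=\|v_{i(\sigma+\Delta)}-v_{i(\sigma)}\|^2+2\sum_{j:\Delta_j\ne0}c_j^2 .\tag{12}$$

Define the shifted string $\Delta'$ by $\Delta'_j=\Delta_{j+1}$ for $j<\ell$, and $\Delta'_\ell=0$. The map $\Delta\mapsto\Delta'$ is $\alpha$-to-one onto its image.

We always have $2c_{j+1}^2\ge8c_j^2$. For $j\ge1$, we have the stronger bound $2c_{j+1}^2\ge8c_j^2+16$.

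For $\Delta'$, the first term on the right of (12) is at most $4$. It vanishes unless $\Delta'_j\ne0$ for some $j\ge1$. Consequently

$$4\varrho^{-2}\|y_{\sigma+\Delta'}-y_\sigma\|^2\le2\sum_{j:\Delta'_j\ne0}c_{j+1}^2\le\varrho^{-2}\|y_{\sigma+\Delta}-y_\sigma\|^2 .$$

The shift thus sends $\mathrm{Ball}(y_\sigma,2r)$ into $\mathrm{Ball}(y_\sigma,r)$, with at most $\alpha$ preimages per point. This proves Assumption 2.

Finally, strings that differ at position $j$ give targets at distance at least $2^{j-\ell}/3$. Targets in one cluster of radius $r$ must therefore agree at every position with $2^{j-\ell}>6r$. There are at least $\min\{\log_\alpha n,\log_2(1/(6r))\}$ such positions. This gives property 3. ∎

**Proof of Theorem 8.** Apply Proposition 7 with $v_i=e_i\in\mathbb R^N$. We first show that the following holds for all $N$ above an absolute constant $N_0$. If an exact sampler uses at most $N/100$ inner products in expectation on every unit query, then

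$$\beta^2\varrho^2\le C_2N\log N,\tag{13}$$

where $C_2$ is absolute.

*A consequence of exactness.* Draw $q$ uniformly from the unit sphere of $\mathbb R^N$, and pad it with zeros. Let $p_q(i)$ be the softmax probability of class $i$. Let $j$ be the class of the output. Exactness gives

$$\mathbb E\frac1{p_q(j)}=\mathbb E\sum_{i=1}^N\frac{p_q(i)}{p_q(i)}=N .\tag{14}$$

Since class sizes differ by at most a factor of two,

$$\frac1{p_q(j)}\ge\frac12\exp\big(\beta\varrho(q_i-q_j)\big)\quad\text{for every }i.\tag{15}$$

*What the sampler learns.* Let $t=\lfloor N/8\rfloor$. Project the requested vectors to $\mathbb R^N$ and orthonormalize them, skipping dependent requests. Stop after $t$ directions. If the sampler halts earlier, add further directions until there are $t$.

Let $\mathcal F$ be generated by the sampler's random tape and these $t$ answers. Let $\Pi$ project onto the $t$ directions, and put $\Pi^\perp=I-\Pi$.

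Conditioning a uniform point of a sphere on one coordinate leaves it uniform on a smaller sphere. By induction, conditionally on $\mathcal F$,

$$q=\Pi q+\sqrt{1-\|\Pi q\|^2}\;V,$$

where $V$ is uniform on the unit sphere of the range of $\Pi^\perp$.

The $(s+1)$st direction multiplies the expected remaining squared norm by $1-1/(N-s)$. Hence $\mathbb E\|\Pi q\|^2=t/N$.

Put $\eta=\sqrt{(\log N)/N}$. We have $\Pi q=\mathbb E[q\mid\mathcal F]$, and each coordinate satisfies $\mathbb Ee^{uq_i}\le e^{u^2/(2N)}$. Therefore

$$\mathbb E\|\Pi q\|_\infty\le\mathbb E\|q\|_\infty\le\sqrt{2\log(2N)/N}\le2\eta .$$

Consider the event $\mathcal E\in\mathcal F$ on which all three of the following hold:

- the sampler halts within $t$ inner products;
- $\|\Pi q\|^2\le1/2$;
- $\|\Pi q\|_\infty\le8\eta$.

Markov's inequality gives $\Pr(\mathcal E)\ge1-\frac18-\frac14-\frac14=\frac38$. On $\mathcal E$, the class $j$ is determined by $\mathcal F$.

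*An unseen competitor.* Work on $\mathcal E$, and let $\bar e=N^{-1}\sum_ie_i$. The mean of a set of vectors minimizes the average squared distance to them. So

$$\frac1N\sum_i\|\Pi^\perp(e_i-e_j)\|^2\ge\frac1N\sum_i\|\Pi^\perp(e_i-\bar e)\|^2\ge\frac{N-t-1}N\ge\frac12 .$$

We can thus choose an $\mathcal F$-measurable $i$ with $\|\Pi^\perp(e_i-e_j)\|^2\ge1/2$.

Let $V_1$ be the coordinate of $V$ along $\Pi^\perp(e_i-e_j)$. If $V_1\ge34\eta$, then

$$q_i-q_j\ge-16\eta+\tfrac12\cdot34\eta=\eta .$$

The conditional density of $V_1$ is proportional to $(1-x^2)^{(N-t-3)/2}$ on $[-1,1]$. Its normalizing factor is at least $1/2$. The density is therefore at least $\frac12e^{-Nx^2}$ on $[0,1/2]$.

For large $N$ we have $68\eta\le1/2$. Integrating over $[34\eta,68\eta]$ gives

$$\Pr(V_1\ge34\eta\mid\mathcal F)\ge17\eta\,N^{-68^2}\ge N^{-4625}.$$

Combining this with (14) and (15),

$$N\ge\tfrac3{16}N^{-4625}e^{\beta\varrho\eta}.$$

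Taking logarithms proves (13).

*Choosing $N$.* Set $N=\lfloor c_*\Phi\rfloor$, where $c_*<\min\{1,1/(72C_2)\}$ is a positive absolute constant. Then $N\le\beta^2\le n$. If $N\ge N_0$,

$$\frac{\beta^2\varrho^2}{N\log N}\ge\frac{\beta^2}{72\,N^{1+2/k}\log\beta}\ge\frac1{72c_*}>C_2 .$$

This contradicts (13). Some query must therefore require more than $N/100=\Omega(\Phi)$ inner products in expectation.

If $N<N_0$, then $\Phi=O(1)$. In this case, use Proposition 7 with two classes and $v_1=-v_2$. Here $\beta\varrho\ge1/4$. The queries $(v_1,0)$ and $(v_2,0)$ give class distributions at total variation distance $\Omega(1)$. The sampler must therefore ask for an inner product with probability $\Omega(1)$. ∎

**Proof of Proposition 9.** Suppose such a data structure exists. Take two lists of $M$ vectors in $\{0,1\}^D$, with $D=\lceil c\log M\rceil$. We may assume that no vector is zero.

Split the first list into groups of size $N=\lceil M^\gamma\rceil$, padding with copies if necessary. The constant $\gamma>0$ is chosen below.

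For each group, apply Proposition 7 to the unit vectors

$$v_a=(a,\mathbf 1-a)/\sqrt D,$$

using the smallest admissible $n$. Then $n<\alpha N$ and $d=O_{\alpha,c}(\log M)$. Set

$$\beta=6DN^{1/k}\log(10n).$$

For each $a'$ in the second list, query $-a'/\|a'\|$, padded with zeros. A target in the class of $a$ has weight $1$ if $\langle a,a'\rangle=0$. Otherwise its weight is at most

$$e^{-\beta\varrho/D}\le\frac1{10n}.$$

If the group contains a vector orthogonal to $a'$, the data structure returns one with probability at least $10/11-1/4>1/2$. We check each answer directly, so there are no false positives.

Choose $\gamma$, independently of $c$, so small that the total preprocessing time is $M^{3/2}\operatorname{polylog}M$. The expected time for all queries is

$$\frac{M^2}N\,N^{1-\eta/k}\operatorname{polylog}M\le M^{2-\gamma\eta/k}\operatorname{polylog}M .$$

Constant repetition and truncation give a bounded-error algorithm. Its saving in the exponent is positive and independent of $c$, which contradicts OVH. ∎

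## C LIMITATIONS

The results are theoretical, and the constants have not been optimized. The tables are too large for direct practical use. When $n$ is polynomial in $\beta$, the linear-size index does not improve the exponent in (1).

Theorem 8 counts inner products. It does not show that $\Omega(d\Phi)$ scalar operations are necessary. For noninteger $\alpha$, it gives the lower bound corresponding to $\lfloor\alpha\rfloor$.

Like (1), our bounds assume that the index holds the current target embeddings. We do not improve the cost of maintaining an index during training.
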